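# A Law of Large Numbers for Linear Scalarization on Deep Pareto Fronts with Two Independent Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsiao, Calder and Hero proved that separable log-concave densities yield macroscopically convex Pareto fronts, which suggests that linear scalarization recovers these fronts well. We determine how much of a deep front it does recover, for two independent criteria with positive $C^1$ densities on $[0,1]$. Call a sample *supported* if it minimizes a weighted sum of the criteria over its own front. Among $n$ samples, the number of supported points at depth $k\sim 2r\sqrt n$, where $0<r<1$, is $(c_f(r)+o(1))n^{1/6}$ in $L^1$. The constant is an integral, along the limiting front, of the vertex intensity of the concave majorant of the Airy process minus a parabola. It is positive when the densities are log-concave. In that case the supported fraction of the whole sample is asymptotic to a positive multiple of $n^{-1/3}$.

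## I. Introduction

A multiple-query retrieval system gives each item one dissimilarity per query. It can rank the items by a weighted sum of these numbers, which is called linear scalarization, or it can sort them into Pareto fronts. Hsiao, Calder and Hero [1] proposed the second approach and attributed its advantage to non-convex fronts. Their main theorem states that a continuous, positive, separable, log-concave density gives fronts that are convex in the large-sample limit. They concluded that the Pareto method adds little for such densities.

In this paper we ask how far this convexity extends to the sample points themselves. Scalarization reaches only the vertices of the convex hull of a front. Let $V_{n,k}$ be the number of points of the $k$th front that it reaches. For two independent criteria with positive $C^1$ densities on $[0,1]$, and $k/(2\sqrt n)\to r\in(0,1)$, Theorem 1 shows that

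$$n^{-1/6}V_{n,k}\to c_f(r),\qquad n^{-2/3}\sum_{j}V_{n,j}\to 2\int_0^1c_f(r)\,dr$$

in $L^1$. No convexity is assumed. The constant $c_f(r)$ depends on the curvature of the limiting front through one universal function.

There are about $2\sqrt n$ fronts, so the average front has about $\sqrt n/2$ points. Thus the theorem of [1] cannot be strengthened to say that scalarization reaches a positive fraction of the sample. Already for the uniform density, the fraction has exact order $n^{-1/3}$.

The exponent $1/6$ is predicted by the known scaling of longest chains. The difficulty is that a scaling limit does not count vertices, since many vertices of a front could merge into one vertex of the limit. Our main technical result rules this out. It bounds the probability that a front touches a curve at two nearby points, with no logarithmic loss.

Section II reviews earlier work, and Section III describes the local limit of a front. Section IV proves the bound on nearby vertices. Section V states and proves the main theorem.

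## II. Related work

### A. Pareto fronts and scalarization

For the first front of a uniform sample in the square, Hsiao et al. [2] showed that scalarization reaches between $1/2$ and $5/6$ of the points, asymptotically and in expectation. The macroscopic shape of deep fronts was found in [3], with rates of convergence in [4]. These shape results do not count vertices.

Supported points lie in convex position, so bounds on convex chains [5], [6] give $V_{n,k}=O(n^{1/3})$. We know of no better published bound for deep fronts. Our theorem is an analogue of the Rényi–Sulanke formula for random convex hulls [7], and we borrow their device of counting edges by integrating over pairs of points.

### B. Longest chains and concave majorants

Prähofer and Spohn [8] introduced the Airy process as a limit of longest chains. We use the stronger convergence theorem of Dauvergne and Virág [9]. We also use the Brownian comparison of Corwin and Hammond [10] and the structure of the Brownian concave majorant [11], [12].

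The closest analogue of our count is due to Groeneboom [13], who counted the vertices of the concave majorant of Brownian motion minus a parabola. Near-ties for the maximum of the Airy process are estimated in [14], [15]. We need such an estimate before the limit is taken, down to the spacing of individual points.

For this we evaluate longest chains along a decreasing curve, as in [16], and use the determinantal methods of [17]–[19]. The new step is an inequality that bounds a two-point probability by a one-point probability and the largest zero of an orthogonal polynomial.

## III. Supported points of Pareto fronts

Let $X_1,\dots,X_n$ be i.i.d. on $[0,1]^2$ with density $f$, ordered coordinatewise. The front $\mathcal F_1$ consists of the minimal points. The front $\mathcal F_k$ consists of the minimal points left after removing $\mathcal F_1,\dots,\mathcal F_{k-1}$. Equivalently, a point lies in $\mathcal F_k$ when the longest chain ending at it has $k$ points [1, Proposition 1].

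**Definition 1.** A point of $\mathcal F_k$ is *supported* if it minimizes $w\cdot x$ over $\mathcal F_k$ for some nonzero $w\in[0,\infty)^2$. The number of such points is $V_{n,k}$.

Throughout, $\sigma=(k/2)^{1/3}$ and $k$ is large. The positive constants $c,C$ may change from line to line, but do not depend on $n$ or $k$.

### A. The Poisson front

Consider a unit-rate Poisson process on the quadrant. Let $\mathcal F_k^\infty$ be its $k$th front, and let $L(x,y)$ be the length of its longest chain in $[0,x]\times[0,y]$. We use the coordinates

$$(x,y)=\tfrac\tau2(e^\varphi,e^{-\varphi}).$$

The boundary of $\{L\ge k\}$ is a staircase $\tau=\tau_k(\varphi)$ whose minimal points form $\mathcal F_k^\infty$. Set

$$A_k(s)=-2\sigma^2\log\frac{\tau_k(s/\sigma)}k .$$

Shifts of $\varphi$ preserve area and order, so $A_k$ is stationary.

Let $\mathcal A$ be the Airy$_2$ process, which is stationary and ergodic [8]. We use the following result [9, Theorem 1.7 and (1.8)]. As the real parameter $\sigma$ tends to infinity,

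$$\sigma^{-1}\big(L(\sigma^3t+\sigma^2s,\ \sigma^3t-\sigma^2s)-2\sigma^3t\big)$$

converges in law, locally uniformly in $s\in\mathbb R$ and $t>0$, to a continuous process that equals $\mathcal A(s)-s^2$ at $t=1$. The supremum of its absolute value over a compact set has a uniformly bounded exponential moment.

**Proposition 1.** $A_k\to\mathcal A$ in law, locally uniformly. Moreover, $P(\sup_{|s|\le1}|A_k(s)|>v)\le Ce^{-cv}$ for all $v\geq 0$.

*Proof.* For $\varphi=s/\sigma$ and $\tau=k+O(\sigma)$ we have $x+y=\tau+\sigma s^2+o(\sigma)$. Hence $(L-\tau)/\sigma\to\mathcal A(s)$, and monotonicity in $\tau$ gives the convergence.

The moment bound shows that, for large $\tau$,

$$P\Big(\sup_{|\varphi|\le\tau^{-1/3}}|L-\tau|>v\tau^{1/3}\Big)\le Ce^{-cv}.\tag{1}$$

Put $\tau_\pm=ke^{\pm v/(2\sigma^2)}$. If $v\le4\sigma^2$, then $\tau_\pm\asymp k$ and $|\tau_\pm-k|\ge c\sigma v$. So (1), applied on a bounded number of intervals, proves the tail bound.

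Let $v>4\sigma^2$. By (1), the probability that $\tau_k>\tau_+$ somewhere on $|\varphi|\le1/\sigma$ is at most $C\tau_+^{1/3}\exp(-c\tau_+^{2/3})\le Ce^{-cv}$. If $\tau_k<\tau_-$ somewhere there, then $[0,\tau_-]^2$ contains a chain of length $k$. The expected number of such chains is $\tau_-^{2k}/k!^2\le e^{-\sigma v}$. ∎

By stationarity and a union bound, for each $a>0$,

$$\sup_s\big(|A_k(s)|-a|s|\big)\ \text{ has exponential tails, uniformly in }k.\tag{2}$$

The same holds for $\mathcal A$.

### B. Properties of contact sets

**Definition 2.** For $\gamma\in\mathbb R$, let $\mathcal C_\gamma$ be the set of points that maximize $\mathcal A(s)-\gamma s^2-ps$ over $\mathbb R$ for some $p$. Put

$$\kappa(\gamma)=E\,|\mathcal C_\gamma\cap[0,1)|.$$

The set $\mathcal C_\gamma$ increases with $\gamma$. It is stationary and ergodic, because translating a parabola adds an affine function.

**Proposition 2.** For fixed $\gamma$, the following hold almost surely.

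(a) On a given compact interval, $\mathcal A(s)-\gamma s^2$ meets its concave majorant in a countable compact set.

(b) If $\gamma>0$, then $\mathcal C_\gamma$ is nonempty and locally finite, and each of its points is the unique maximizer for some $p$. In particular $\kappa(\gamma)>0$.

(c) If $\gamma\le0$, then $\mathcal C_\gamma$ is empty.

*Proof.* On a compact interval, the increments of $\mathcal A(s)-\gamma s^2$ are absolutely continuous with respect to Brownian motion of variance 2, by [10] and the Cameron–Martin theorem. The contact points of Brownian motion with its majorant accumulate only at the endpoints, and no three are collinear [11], [12]. This proves (a).

For $\gamma>0$, (2) shows that maximizers exist for every $p$ and tend to $\mp\infty$ as $p\to\pm\infty$. A global contact point is also a contact point on every interval containing it. So $\mathcal C_\gamma$ is locally finite, and the two edges of the majorant at each of its points have different slopes. Any $p$ strictly between these slopes proves (b).

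For $\gamma\le0$, a maximizer would make $\mathcal A$ bounded above on a half-line. This contradicts ergodicity, since the Tracy–Widom law of $\mathcal A(0)$ is unbounded above. ∎

**Proposition 3.** Suppose $f$ is bounded. For a parallelogram $\Pi$, let $\Xi(\Pi)$ be the largest number of samples in $\Pi$ that are in convex position. Then

$$P(\Xi(\Pi)\ge j)\le (Cn|\Pi|/j^3)^j .$$

*Proof.* Valtr [20] showed that $j$ uniform points in a parallelogram are in convex position with probability $\big(\binom{2j-2}{j-1}/j!\big)^2\le(4e/j)^{2j}$. Multiply by $\binom nj(|\Pi|\sup f)^j$. ∎

## IV. Short edges

Making the marginals uniform turns supporting lines into curves. We will compare all these curves with one family of concave hyperbolas, along which exact computation is possible.

### A. A lower tail estimate

We first need a rough lower bound. Sharp lower tail asymptotics for a square are in [23].

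**Proposition 4.** Let $t$ be large, and let $N,j$ be integers with $4t^{1/3}\le N\le t/10$ and $j\ge t-N$. Then

$$P(L\le j\text{ on the segment }x+y=t)\ge e^{-CN^3/t}.$$

*Proof.* Write $I_a=I_a(2t)$ for the modified Bessel functions, and $D_l=\det(I_{a-b})_{a,b=1}^l$. Gessel's formula [21] is $P(L(t,t)\le l)=e^{-t^2}D_l$. The probability in the statement equals $e^{-t^2/2}\det(I_{a-b}-I_{a+b})_{a,b=1}^j$ [17]. Splitting into odd and even vectors gives, as in [17],

$$D_{2j+1}=\det(I_{a-b}-I_{a+b})_{a,b=1}^j\cdot E_{SO(2j+2)}e^{t\operatorname{Tr}U}.$$

On $O(2j+2)$ the odd moments of the trace vanish and the $2i$th moment is at most $(2i-1)!!$. So the last factor is at most $2e^{t^2/2}$. It therefore suffices to show that $d_l:=-\log P(L(t,t)\le l)$ is at most $CN^3/t$ for $l\ge2t-2N$.

We have $D_{l+1}D_{l-1}/D_l^2=1-x_l^2$, where the numbers $x_l\in(-1,1)$ satisfy the discrete Painlevé II equation [22]

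$$lx_l+t(1-x_l^2)(x_{l+1}+x_{l-1})=0 .$$

With $a_l=|x_l|$, it follows for $l\ge2t-4N$ that

$$a_{l+1}+a_{l-1}\ge2(1-2N/t)(1+a_l^2)\,a_l .$$

Fix $l_0\ge2t-3N$ with $a_{l_0}>0$, and put $\omega_l=N^2-(l-l_0)^2$. Let $l$ maximize $a_l\omega_l$ over $|l-l_0|\le N$. If $\omega_l<8N$, then $a_{l_0}\le8/N$. Otherwise maximality gives

$$2(1-2N/t)(1+a_l^2)\le\frac{\omega_l}{\omega_{l+1}}+\frac{\omega_l}{\omega_{l-1}}\le2+\frac{16N^2}{\omega_l^2},$$

so $a_{l_0}^2\le a_l^2\omega_l^2/N^4\le4N/t+16/N^2$. In both cases $a_{l_0}^2\le5N/t$.

Thus the second differences of $d$ lie in $[0,10N/t]$ beyond $2t-3N$. The sequence $d$ is nonnegative, nonincreasing and convex, and $d_{\lceil2t\rceil}\le C$ by the Tracy–Widom limit. Its slope at $\lceil2t\rceil+N$ is therefore at most $C/N$ in absolute value. Summing twice, backwards, gives the bound. ∎

### B. Two points on a hyperbola

For $\varepsilon,T>0$, let $\Gamma_{\varepsilon,T}$ be the curve

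$$x(t)=\frac{e^{\varepsilon T/2}-e^{\varepsilon(T/2-t)}}\varepsilon,\qquad y(t)=x(T-t),\qquad0\le t\le T .$$

It is a concave arc of a hyperbola joining the two axes. It lies below its tangent $x+y=u$, where $\varepsilon u=2(e^{\varepsilon T/2}-1)$.

Fix $\Lambda>0$; constants may now depend on it. Let $\Gamma^u$ be the curve with $\varepsilon=2\Lambda/u$ and $\varepsilon T=2\log(1+\Lambda)$, so that $\Gamma^u=u\Gamma^1$. Put $m=k-1$ and $h(t)=L(x(t),y(t))$, and define

$$p_1(a)=P\big(h(a)=\max h=m\big),\qquad p_2(a,a')=P\big(h(a)=h(a')=\max h=m\big).$$

**Proposition 5.** On $\Gamma^u$ with $|u-k|\le\sqrt k$, and for $0\le a<a+\ell\le T$,

$$p_2(a,a+\ell)\le C(1+\ell)^{-3/2}\exp\Big(C\ell\,\frac{\sigma+|u-k|}k\Big)\,p_1(a).$$

*Proof.* **Step 1: determinants.** Encode a Poisson point $(x(t),y(t'))$ below the curve by the arc $[t,t']$, where $t<t'$. The arcs have intensity $e^{\varepsilon(t'-t)}dt\,dt'$, and $h(t)$ is the largest number of nested arcs covering $t$.

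Growth diagrams [18] give a bijection between arc configurations and paths $Y(t)$ of Young diagrams from $\emptyset$ to $\emptyset$. The path gains a box at each left endpoint, loses one at each right endpoint, and has $h(t)$ rows. The density of a path with respect to its jump times is therefore

$$\exp\Big(-|\Gamma|+\varepsilon\int_0^T|Y(t)|\,dt\Big),$$

where $|\Gamma|$ is the area under the curve.

Represent a diagram with at most $j$ rows by particles at $Y_i+j+1-i$, $1\le i\le j$. It has exactly $j$ rows when site 1 is vacant. We confine the particles to $\{1,\dots,D\}$, restrict all probabilities accordingly, and let $D\to\infty$ at the end.

Let $G$ be the $D\times D$ tridiagonal matrix with $G_{ii}=\varepsilon i$ and $G_{i,i\pm1}=1$. The particle weights evolve by the $j$th exterior power of $e^{tG}$ [19]. Write $[j]$ for the leading $j\times j$ block, and put $q_j(T)=-\log P(\max h\le j)$. Then

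$$Z_j:=\det(e^{TG})_{[j]}=\exp\big(|\Gamma|+\varepsilon Tj(j+1)/2-q_j(T)\big).\tag{3}$$

With $b=T-a-\ell$ and $Q=I-e_1e_1^\top$, we similarly have

$$p_1=\frac{e^{-q_m}}{Z_m}\det(e^{aG}Qe^{(\ell+b)G})_{[m]},\qquad p_2=\frac{e^{-q_m}}{Z_m}\det(e^{aG}Qe^{\ell G}Qe^{bG})_{[m]}.$$

**Step 2: orthogonal polynomials.** Let $\nu$ be the spectral measure of $-G$ at $e_1$. Put $w(t)=\int e^{ty}d\nu$ and $d\mu=e^{-Ty}d\nu$. Let $\pi_0,\dots,\pi_{D-1}$ be the orthonormal polynomials of $\mu$, with positive leading coefficients. Define

$$\psi_j(a)=\int\pi_j(y)e^{ay}d\mu,\qquad S(a,b)=\sum_{j\ge m}\psi_j(a)\psi_j(b).$$

In $L^2(\nu)$ the vectors $e_1,\dots,e_m$ span the polynomials of degree below $m$. Their Gram matrix in $L^2(\mu)$ is $(e^{TG})_{[m]}$. If $v(s)$ denotes the first $m$ coordinates of $e^{sG}e_1$, Parseval's identity gives

$$K(s,t):=v(s)^\top\big((e^{TG})_{[m]}\big)^{-1}v(t)=w(T-s-t)-S(T-s,T-t).$$

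The determinant formula for perturbations of rank one and two now yields $e^{q_m}p_1=1-K(a,b+\ell)=S(a,b+\ell)$ and

$$\begin{aligned}e^{q_m}p_2&=\det\begin{pmatrix}1-K(a,b+\ell)&w(-\ell)-K(a+\ell,b+\ell)\\-K(a,b)&1-K(a+\ell,b)\end{pmatrix}\\&=w(\ell)S(a,b)-\big[S(a,b)S(a+\ell,b+\ell)-S(a,b+\ell)S(a+\ell,b)\big].\end{aligned}\tag{4}$$

**Step 3: positivity.** Let $J$ be the Jacobi matrix of $\mu$, indexed from 0, with diagonal entries $\beta_j$ and $J_{j-1,j}=\alpha_j>0$. The vector $\psi(a)$ is a positive multiple of $e^{aJ}e_0$, so it is nonnegative.

All $2\times2$ minors of $e^{aJ}$ are nonnegative [19]. So are those of the two-column matrix $(e_0,e^{\ell J}e_0)$. By Cauchy–Binet the same holds for $(\psi(a),\psi(a+\ell))$. A second use of Cauchy–Binet shows that the bracket in (4) is nonnegative.

Let $\lambda$ be the largest zero of $\pi_m$. For $j\ge m$, let $y_1,\dots,y_j$ be the zeros of $\pi_j$. Cramer's rule gives

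$$(z-J)^{-1}_{j0}=\frac{\alpha_1\cdots\alpha_j}{\prod_i(z-y_i)}\,(z-J)^{-1}_{jj}.$$

Inverting the Laplace transform shows that $\psi_j$ is the convolution of $t\mapsto e^{t\max y_i}$ with a nonnegative function. By interlacing, $\max y_i\ge\lambda$. Hence $\psi_j'\ge\lambda\psi_j$, and $S(a,b)\le e^{-\lambda\ell}S(a,b+\ell)$.

Conjugating $-G$ by $\operatorname{diag}((-1)^i)$ and dropping its negative diagonal gives $w(\ell)\le I_1(2\ell)/\ell$. The right side is the exponential generating function of Dyck paths. We conclude that

$$p_2\le w(\ell)e^{-\lambda\ell}p_1\le C(1+\ell)^{-3/2}e^{(2-\lambda)\ell}p_1 .\tag{5}$$

**Step 4: the largest zero.** Keep $\varepsilon$ fixed and vary $T$. The number $\lambda$ is the maximum of $\int yP^2d\mu/\int P^2d\mu$ over polynomials $P$ of degree below $m$. Each quotient is nonincreasing in $T$, so $\lambda$ is too.

The $Z_j$ are the Hankel determinants of $\mu$. Thus $\alpha_j^2=Z_{j+1}Z_{j-1}/Z_j^2$ and $\beta_j=-\partial_T\log(Z_{j+1}/Z_j)$. By (3),

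$$\alpha_j\ge e^{\varepsilon T/2}\Big(1-\frac{q_{j+1}-2q_j+q_{j-1}}2\Big),\qquad\beta_j=-\varepsilon(j+1)+\partial_T(q_{j+1}-q_j).$$

Let $N=\lceil\sigma+|u-k|\rceil$. Let $q_*$ be the maximum of $q_j(T')$ over $m-N\le j\le m$ and $T\le T'\le T+N$. Take a unit vector $v_j\propto\chi((m-j)/N)$, where $\chi\ge0$ is a fixed smooth bump supported in $(0,1)$. Summation by parts gives, at each such $T'$,

$$2\sum_j\alpha_jv_{j-1}v_j\ge2e^{\varepsilon T/2}-\frac{C(1+q_*)}{N^2},\qquad\Big|\sum_j(q_{j+1}-q_j)v_j^2\Big|\le\frac{Cq_*}N .$$

Average the inequality $\lambda(T)\ge\lambda(T')\ge v^\top J(T')v$ over $T'\in[T,T+N]$. The derivative in $\beta_j$ integrates out, leaving

$$\lambda\ge2+\varepsilon(u-m)-C(1+q_*)/N^2 .$$

All the curves $\Gamma_{\varepsilon,T'}$ lie below $x+y=u+CN$. As $D\to\infty$, the $q_j$ decrease to their unrestricted values, uniformly in $T'$ by Dini's theorem. So Proposition 4, with a constant multiple of $N$, gives $q_*\le CN^3/k$ for large $D$. Hence $\lambda\ge2-CN/k$. Insert this in (5) and let $D\to\infty$. ∎

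### C. Gaps between vertices

Write $\Gamma^u$ as $\log\tau=\log u-H(\varphi)$. Along the curve,

$$H'=-\frac{x'y+xy'}{x'y-xy'}.$$

This is a smooth function of $t/T$ that increases strictly from $-1$ to $1$. So $H$ is strictly convex. It is even, with $H(0)=0$ and $H''(0)=1+\Lambda$.

Call a point of $\mathcal F_k^\infty$ *$\Lambda$-supported* if it minimizes $\log\tau+H(\varphi-\theta)$ over $\mathcal F_k^\infty$ for some $\theta$. We record its position by $s=\sigma\varphi$. These positions form a stationary set.

**Proposition 6.** There is $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$ and all large $k$. The expected number of $\Lambda$-supported positions in a unit interval that are followed by another within distance $\eta$ is at most $C\sqrt\eta$. Consequently, the numbers of $\Lambda$-supported positions in a unit interval are uniformly integrable in $k$.

*Proof.* Since $H$ is strictly convex, minimizers move monotonically with $\theta$. Consecutive $\Lambda$-supported points $z,z'$ are therefore both minimizers for a common $\theta$. After shifting $\varphi$ by $-\theta$, they lie on some $\Gamma^u$, at times $a$ and $a+\ell$.

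Two points added at these locations both belong to the front, with no front point below the curve, with probability $p_2(a,a+\ell)$. By the Mecke formula, it suffices to bound $\iint p_2\,dz\,dz'$ over the pairs being counted.

Area is $\frac12\tau^2d\varphi\,d\log\tau$. Along the curve put $d\omega=\frac12\tau^2d\varphi=(x'y-xy')\,dt$. A change of variables gives

$$dz\,dz'=|\Delta H'|\,d\theta\,d\log u\,d\omega(a)\,d\omega(a+\ell),$$

where $\Delta H'$ is the change in $H'$ between the two points. Here $|\Delta H'|\le C\ell/u$ and $d\omega(a+\ell)\le Cu\,d\ell$. The shift $\theta$ ranges over an interval of length $1/\sigma$. Since $d\varphi/dt\ge c/u$, the gap condition forces $\ell\le C\eta u/\sigma$.

Let $u_*$ be the least $u$ for which $\Gamma^u$ meets the front. By the one-point Mecke formula, its law is $\big(\int p_1\,d\omega\big)\,d\log u$. The expectation in the statement is thus at most

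$$\frac C\sigma\,E\int_0^{C\eta u_*/\sigma}\ell\,\sup_a\frac{p_2(a,a+\ell)}{p_1(a)}\Big|_{u=u_*}d\ell .\tag{6}$$

The variable

$$W=-2\sigma^2\log(u_*/k)=\sup_s\big(A_k(s)-2\sigma^2H(s/\sigma)\big)$$

lies between $A_k(0)$ and $C+\sup_s(A_k(s)-c|s|)$. By (2) it has uniformly exponential tails.

By Proposition 5, the event $|u_*-k|\le\sqrt k$ contributes at most $C\sqrt\eta\,Ee^{C\eta|W|}$ to (6). This is at most $C\sqrt\eta$ for small $\eta_0$. On the complement $|W|\ge c\sqrt\sigma$. Using $p_2\le p_1$, its contribution is at most

$$C\eta^2\sigma^3E\big[e^{|W|/\sigma^2};|W|\ge c\sqrt\sigma\big]\le C\eta^2 .$$

Finally, a unit interval contains at most $1+1/\eta$ positions that were not counted. Since $\eta$ is arbitrary, uniform integrability follows. ∎

## V. The number of supported points

Let $f(x)=f_1(x_1)f_2(x_2)$, and let $F_i$ be the distribution function of $f_i$. The limiting front at depth $2r\sqrt n$ is the curve

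$$z_r(\varphi)=\big(F_1^{-1}(re^\varphi),\,F_2^{-1}(re^{-\varphi})\big),\qquad|\varphi|\le\log(1/r).$$

Let $E_r$ be the set of $\varphi$ for which $z_r(\varphi)$ minimizes some nonzero, nonnegative weighted sum over this curve. Define

$$\gamma(x)=1-\frac12\sum_{i=1}^2\frac{F_i(x_i)f_i'(x_i)}{f_i(x_i)^2}.$$

This is a normalized curvature, since $\det(z_r',z_r'')$ is a positive multiple of $\gamma(z_r)$.

**Theorem 1.** Let $f_1,f_2\in C^1[0,1]$ be strictly positive densities. For $0<r<1$ put

$$c_f(r)=r^{1/3}\int_{E_r}\kappa\big(\gamma(z_r(\varphi))\big)\,d\varphi .$$

Then $c_f$ is bounded, and the following hold as $n\to\infty$.

(a) If $k/(2\sqrt n)\to r\in(0,1)$, then $n^{-1/6}V_{n,k}\to c_f(r)$ in $L^1$.

(b) $n^{-2/3}\sum_kV_{n,k}\to2\int_0^1c_f(r)\,dr$ in $L^1$.

If $f$ is also log-concave, then $E_r$ is the whole parameter interval and $c_f(r)>0$ for every $r\in(0,1)$.

*Proof.* We work with $n^{1/4}\le k\le3\sqrt n$ until the last step.

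**Step 1: coupling.** Let $R$ be least such that $[0,R]^2$ contains $n+1$ Poisson points. The $n$ points of $[0,R)^2$, divided by $R$, are i.i.d. uniform and independent of $R$. Applying $F_1^{-1}$ and $F_2^{-1}$ produces the sample and preserves depths.

Put $g_i(t)=F_i^{-1}(e^t)$ for $t\le0$. The function

$$b_i=g_i''/g_i'=(1-F_if_i'/f_i^2)\circ g_i$$

is bounded and continuous. Extend $g_i$ to a $C^2$ function on $\mathbb R$ by keeping $b_i$ constant for $t>0$.

Set $\rho=\log(k/(2\sqrt n))$ and $\hat A=A_k+2\sigma^2\log(R/\sqrt n)$. The staircase of $\mathcal F_k$ is

$$s\mapsto\Big(g_1\big(\rho+\tfrac s\sigma-\tfrac{\hat A(s)}{2\sigma^2}\big),\ g_2\big(\rho-\tfrac s\sigma-\tfrac{\hat A(s)}{2\sigma^2}\big)\Big),\qquad s\in\mathcal I,\tag{7}$$

where $\mathcal I$ is the set on which both arguments are negative. Since $R^2$ has the Gamma$(n+1)$ law, $\hat A-A_k\to0$ in probability.

Let $\mathcal G$ be the event that $|\hat A-A_k|\le1$ and $|A_k(s)|\le\sqrt\sigma+|s|/\sigma$ for all $s$. By Proposition 1 and Gamma tail bounds, $P(\mathcal G^c)$ decays faster than any power of $n$. As $V_{n,k}\le n$, we may work on $\mathcal G$ and set all counts to zero elsewhere.

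Put $\bar s=\max(-\sigma\rho-1,0)$. On $\mathcal G$, the set $\mathcal I$ lies in $[-\bar s-2,\bar s+2]$, and it contains $[-\bar s,\bar s]$ if $\bar s>0$.

**Step 2: comparison with hyperbolas.** Define

$$K_0=\max\Big(2,\ \sup_s\big(|A_k(s)|-\big||s|-\bar s\big|\big)\Big).$$

It has exponential tails by (2), and $K_0\le2\sqrt\sigma$ on $\mathcal G$. We claim that, for some $\Lambda$ depending only on $f$, every supported position $s_0$ with $|s_0|\le\bar s-K_0$ is $\Lambda$-supported.

Write its supporting line as $w_1g_1(t+\varphi)+w_2g_2(t-\varphi)=\text{const}$. Implicit differentiation gives $|t'(\varphi)|\le1$ and $|t''(\varphi)|\le B:=4\max_i\sup|b_i|$. The staircase (7) lies above this line. So, for some $p$,

$$A_k(s)-A_k(s_0)\le p(s-s_0)+B(s-s_0)^2,\qquad s\in\mathcal I.\tag{8}$$

Let $d=\bar s-|s_0|\ge K_0$. For $|s-s_0|\ge d$, the definition of $K_0$ gives $|A_k(s)-A_k(s_0)|\le5|s-s_0|$. Testing (8) at $s_0\pm d$ gives $|p|\le5+Bd$. Hence (8) holds on all of $\mathbb R$ with $B$ replaced by $\Lambda:=B+5$. Testing it at $s_0\pm1$ gives $|p|\le C\sqrt\sigma$ on $\mathcal G$.

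Let $H_\sigma(s)=2\sigma^2H(s/\sigma)$. Since $H''(0)>\Lambda$, there is $c_0>0$ with $H_\sigma''\ge2\Lambda$ on $|s|\le c_0\sigma$. Choose $s_1$ with $H_\sigma'(s_0-s_1)=p$, so that $|s_0-s_1|\le C\sqrt\sigma$. Then

$$A_k(s)-A_k(s_0)\le H_\sigma(s-s_1)-H_\sigma(s_0-s_1)$$

for $|s-s_1|\le c_0\sigma$. For other $s$, the right side is at least $c\sigma|s-s_1|$, so the inequality holds on $\mathcal G$ as well. This proves the claim.

Write $V_{n,k}=V'+V''$, where $V'$ counts the supported points that are also $\Lambda$-supported.

**Step 3: local coordinates.** Given $|\varphi|\le\max(-\rho,0)$, put $t_1=\rho+\varphi$ and $t_2=\rho-\varphi$. Define affine coordinates on the sample space by

$$\Delta_i=\frac{x_i-g_i(t_i)}{g_i'(t_i)},\qquad\xi=\frac\sigma2(\Delta_1-\Delta_2),\qquad\zeta=-\sigma^2(\Delta_1+\Delta_2).$$

A point of the front is supported exactly when it maximizes $\zeta-p\xi$ for some $|p|\le2\sigma$.

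Let $(\xi_n(s),\zeta_n(s))$ be the point (7) at position $\sigma\varphi+s$. Suppose that $\rho$ and $\varphi$ converge and that $\hat A(\sigma\varphi+\cdot)\to\mathcal A$ locally uniformly. Taylor's formula gives

$$(\xi_n(s),\zeta_n(s))\to\big(s,\ \mathcal A(s)-\gamma s^2\big)\quad\text{locally uniformly},\tag{9}$$

where $\gamma=(b_1+b_2)/2$ is evaluated at the limiting point.

If supported positions converge to an interior point of the limiting range, their slopes $p$ stay bounded, as one sees by testing on both sides. The limit is therefore a contact point of the concave majorant.

Also $ng_1'(t_1)g_2'(t_2)\le Cne^{2\rho}=C\sigma^6$. So a rectangle of area $a$ in the $(\xi,\zeta)$ plane corresponds to a parallelogram $\Pi$ with

$$n|\Pi|\le C\sigma^3a.\tag{10}$$

**Step 4: the ends of the front.** The positions counted by $V''$ lie within $K_0$ of $\pm\bar s$. On $\mathcal G\cap\{K_0\le j\}$, Taylor's formula places the corresponding points in two deterministic rectangles $|\xi|\le Cj$, $|\zeta|\le Cj^2$. Supported points are almost surely in convex position. Proposition 3, (10) and Hölder's inequality give

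$$\|V''\|_2\le\sum_{j\ge2}C\sigma j\,P(K_0>j-1)^{1/4}\le C\sigma.\tag{11}$$

Now let $k/(2\sqrt n)\to r\in(0,1)$. We show that $V''/\sigma\to0$ in probability, and hence in $L^1$ by (11).

The two ends are treated alike, so take $\varphi=-\rho$ and fix $j$. Use the Skorokhod representation theorem to make (9) hold almost surely. The supported points with $s\ge-j$ then accumulate only on the set $\mathcal Z$ where the graph of $\mathcal A(s)-\gamma s^2$ meets its majorant over $[-j,0]$.

By Proposition 2(a), $\mathcal Z$ is countable and compact. Given $\delta>0$, it has a finite cover by open rational rectangles whose areas satisfy $\sum a_i^{1/3}<\delta$. There are countably many such covers. So some fixed finite list of them contains a cover of $\mathcal Z$ with probability at least $1-\delta$.

By Proposition 3 and (10), with probability tending to one, no cover on the list contains more than $C\delta\sigma$ samples in convex position. Since $\delta$ is arbitrary and $K_0$ is tight, $V''/\sigma\to0$.

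**Step 5: local counts.** Fix an integer $M\ge1$. Let $N_n(\varphi)$ be the number of positions counted by $V'$ in $[\sigma\varphi,\sigma\varphi+M)$. By Proposition 6, these variables are uniformly integrable in $n$ and $\varphi$, with means at most $CM$. We claim that, for almost every $\varphi$,

$$N_n(\varphi)\to\mathbf 1_{E_r}(\varphi)\,|\mathcal C_\gamma\cap[0,M)|\quad\text{in law},\qquad\gamma=\gamma(z_r(\varphi)).\tag{12}$$

For $|\varphi|>\log(1/r)$ the count is eventually zero, so fix $|\varphi|<\log(1/r)$. By Step 2, with probability tending to one, all supported positions in $\sigma\varphi+[-1,M+1]$ are $\Lambda$-supported. By Proposition 6, their least spacing is bounded away from zero in probability. By (2), the variable $K_1=\sup_s(|\hat A(\sigma\varphi+s)|-|s|)$ is tight.

Pass to a subsequence and use the Skorokhod representation theorem. We may then assume that, almost surely, (9) holds, $K_1$ stays bounded, and the spacing stays bounded below. In particular, the staircase converges uniformly to the curve $z_r$. There are three cases.

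*Case 1: $\varphi\notin E_r$.* Supporting lines at points tending to $z_r(\varphi)$ would have a subsequential limit that supports $z_r$ there. So the count is eventually zero.

*Case 2: $\gamma\le0$.* Supported positions can accumulate only on $\mathcal C_\gamma$, which is empty. Again the count is eventually zero.

*Case 3: $\varphi\in E_r$ and $\gamma>0$.* We may assume that the tangent at $z_r(\varphi)$ meets the curve nowhere else. This discards only countably many $\varphi$, because the convex hull has countably many edges, and contact points with $\gamma>0$ are isolated on each edge.

The function $v\mapsto(\Delta_1+\Delta_2)(g_1(t_1+v),g_2(t_2-v))$ and its derivative vanish at $0$. It converges in $C^2$ to a function that has second derivative $2\gamma$ at $0$ and is positive at all other points of the closed parameter range. It is therefore at least $cv^2$ on a neighborhood of that range, for large $n$. By (7),

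$$\zeta_n(s)\le-cs^2+C(K_1+|s|),\qquad|\xi_n(s)|\le C(K_1+|s|)$$

along the whole staircase. So for each fixed $p$, the maximizers of $\zeta_n-p\xi_n$ stay bounded.

By (9) and Proposition 2(b), every point of $\mathcal C_\gamma$ is now a limit of supported positions. Conversely, every such limit belongs to $\mathcal C_\gamma$. The lower bound on spacings prevents two positions from having the same limit. Almost surely $0,M\notin\mathcal C_\gamma$, so the counts converge. This proves (12).

**Step 6: averaging.** Fatou's lemma and (12) give $\kappa(\gamma(z_r(\varphi)))\le C$ almost everywhere on $E_r$, with $C$ independent of $r$. So $c_f$ is bounded.

We have $V'/\sigma=M^{-1}\int N_n(\varphi)\,d\varphi$, and the integrand vanishes outside a fixed bounded interval. Uniform integrability and (12) give

$$\limsup_nE\Big|\frac{V'}\sigma-\int_{E_r}\kappa(\gamma)\,d\varphi\Big|\le\int_{E_r}E\Big|\frac{|\mathcal C_\gamma\cap[0,M)|}M-\kappa(\gamma)\Big|\,d\varphi .$$

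The right side tends to zero as $M\to\infty$, by the ergodic theorem and dominated convergence. Since $\sigma\sim r^{1/3}n^{1/6}$, this and Step 4 prove (a).

**Step 7: all fronts.** For $n^{1/4}\le k\le3\sqrt n$, Proposition 6 and (11) give

$$EV_{n,k}\le C(\sigma+\bar s)\le Cn^{1/6}.$$

If $k/(2\sqrt n)\to r>1$, then $\mathcal I$ is eventually empty on $\mathcal G$. The fronts with $k<n^{1/4}$ contribute $O(n^{1/4+1/3})=o(n^{2/3})$ in expectation, by Proposition 3. A front with $k>3\sqrt n$ exists with probability at most $(e^2/9)^{3\sqrt n}$, by counting chains. Finally,

$$\sum_kV_{n,k}=2\sqrt n\int_0^\infty V_{n,\lceil2r\sqrt n\rceil}\,dr,$$

so (b) follows from (a) by dominated convergence.

If $f_i$ is log-concave, then $f_i'/f_i$ is nonincreasing, and

$$F_i(x)\frac{f_i'(x)}{f_i(x)}\le\int_0^xf_i'=f_i(x)-f_i(0)<f_i(x).$$

Thus $\gamma>0$ everywhere, and $z_r$ is a strictly convex decreasing curve. So $E_r$ is the whole interval, and $c_f(r)>0$ by Proposition 2(b). ∎

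For the uniform density $\gamma\equiv1$, and Theorem 1 reads

$$V_{n,k}\sim2\kappa(1)\,r^{1/3}\log(1/r)\,n^{1/6},\qquad\sum_kV_{n,k}\sim\tfrac94\,\kappa(1)\,n^{2/3}.$$

The proof also shows that $\kappa(\gamma)<\infty$ for every $\gamma$. Indeed, $\kappa$ is nondecreasing, and the log-concave densities $f_i\propto e^{-ax}$ make $\gamma$ arbitrarily large on open sets.

## VI. Conclusions

For two independent criteria with positive $C^1$ densities on $[0,1]$, we have found the asymptotic number of points that linear scalarization reaches on each front at depth $2r\sqrt n$, $0<r<1$. Macroscopic convexity enters through the constant multiplying $n^{1/6}$. For every such density, the fraction of the sample that is reached is $O(n^{-1/3})$, and this order is attained whenever the density is log-concave.

The theorem counts the points that scalarization misses and does not measure their relevance to a query. We have no closed form for $\kappa$. Dependent criteria, and three or more criteria, are not covered, because the determinantal formulas of Section IV are unavailable there.
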